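# Logic Aggregation of Dependent Rare Features without a Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Rare diagnosis codes become useful predictors when they are merged by the logic operator "or". Tree-guided methods make the merging tractable by allowing only the groups of a given hierarchy. We show that the groups can instead be learned from the data. The regression function is a bounded sum of at most $K\ge2$ "or" terms with nonnegative coefficients, over unknown and possibly overlapping groups of $p$ binary features. The features may be dependent in an unknown way. We assume that the probability of each record agrees with a product of feature weights up to a fixed factor per code, which makes the expected number of codes per record bounded. From $n\ge p$ observations with sub-Gaussian noise, a polynomial-time estimator attains the prediction risk
$$n^{o(1)}\min\left\{\frac{K(p+K^3)}{n},\ \sqrt{\frac pn}+n^{-1/5}\right\}.$$
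No separation, minimum signal or eigenvalue condition on the groups is needed. The rate is minimax up to the factor $n^{o(1)}$ when $K\le p^{1/3}$ or $n\le p^{5/3}$. If the coefficients, the feature weights and the smallest eigenvalue of the Gram matrix of the true aggregated features are at least inverse polynomial, then all groups are recovered exactly with polynomial time and sample size.

## 1 Introduction

An electronic health record (EHR) lists a few diagnosis codes out of hundreds or thousands. Most codes occur too seldom to be modeled one at a time, so analysts pool them and ask whether a patient has *any* code from a group. The statistical problem is to decide which codes belong together.

One answer is to follow a hierarchy. Yan and Bien (2021) add up rare counts along the branches of a known tree, and Manage et al. (2026) extend tree-guided aggregation to nonparametric regression. Chen et al. (2022) replace the sum by "or" in their tree-guided feature selection and logic aggregation (TSLA) method. They obtain a convex program with a prediction bound of order $n^{-1/2}$, multiplied by a factor exponential in the branching number. These methods can only merge codes that the tree places together. A clinically relevant group may cut across branches and overlap other groups.

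Logic regression (Ruczinski et al., 2003) removes this restriction, but relies on heuristic search. Chen et al. turn to the tree to avoid that search. This raises a basic question: *is the tree needed to make "or" aggregation tractable, or can the groups be learned efficiently at the best possible statistical rate?* For EHR data, an answer should allow unknown dependence, because diagnoses occur together.

Nonnegative sums of "or" terms are known in learning theory as coverage functions. Feldman and Kothari (2014) learn them in polynomial time under the uniform distribution, where features are not rare. Under general product or symmetric distributions, their algorithm takes time $p^{O(\log(1/\epsilon))}$ for error $\epsilon$. Without distributional assumptions, they show that the problem is as hard as learning disjoint DNF formulas.

The closest techniques compress high-order moment tensors with positive weights, one order at a time (Liu and Li, 2022; Diakonikolas and Kane, 2024; Diakonikolas et al., 2026). He and Cheng (2026) use second moments to control what a projection misses, and obtain the sharp rate for Gaussian mixtures with a fixed number of components. These methods need unbiased estimates of the moment tensors. Unknown dependence among the features takes such estimates away.

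We show that for rare features and nonnegative effects, polynomial-time estimation needs neither a tree nor a model of the dependence. The design condition, stated in (2), bounds the strength of the dependence per code and leaves its form free. The main tool is a decomposition of a positive moment tensor into a few low-rank matrices, with an error of second order in the discarded directions. It allows convex regression to replace moment estimation.

Section 2 develops the framework, Section 3 describes the guarantees, and Section 4 discusses their limits. The Supplement contains the algorithm, the formal statements and the proofs.

## 2 Logic Aggregation Framework without a Tree

We identify a record $x\in\{0,1\}^p$ with the set of its active features, and write $z_A(x)=\bigvee_{j\in A}x_j$. We observe $n$ independent copies of $(x,y)$, where $x\sim P$ and
$$y=f(x)+\varepsilon,\qquad f=\mu+\sum_{t=1}^K\beta_t z_{A_t},\qquad \mu,\beta_t\ge0,\quad \mu+\sum_t\beta_t\le1. \tag{1}$$
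The noise satisfies $\mathbb E[\varepsilon\mid x]=0$ and $\mathbb E[\exp(\varepsilon^2/4)\mid x]\le2$. This covers binary outcomes and standard Gaussian errors.

Let $\mathcal F_K$ be the class of functions in (1), with $K\ge2$. When $K$ is unrestricted, it contains nonnegative weighted sums, weighted maxima and noisy-or functions with values in $[0,1]$, since each is a mixture of "or" terms. The risk of an estimator is
$$\mathcal R(\hat f)=\mathbb E\sum_xP(x)\{\hat f(x)-f(x)\}^2 .$$

We assume that, for a known constant $b\ge3$ and an unknown positive probability vector $\nu$ on $[p]$,
$$b^{-1-|x|}\le\frac{P(x)}{\nu^x}\le b^{1+|x|}\quad\text{for all }x,\qquad\text{where }\nu^x=\prod_{j\in x}\nu_j. \tag{2}$$
Summing the upper bound gives
$$P(|x|=m)\le b^{m+1}/m!,\qquad P(x_j=1)\le b^2e^b\nu_j. \tag{3}$$
Records therefore have a bounded expected number of codes. For comparison, the data of Chen et al. have about one active code per record out of 356.

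Condition (2) is nonparametric. Suppose that the conditional odds of $x_j=1$, given all other features, always lie in $[\lambda_j/a,a\lambda_j]$, and put $\lambda=\sum_j\lambda_j$. Adding codes one at a time proves (2) with $\nu_j=\lambda_j/\lambda$ and $b=\max\{3,a/\lambda,e^{a\lambda}\}$. Interactions of every order are allowed. The condition is also preserved by mixing distributions with a common $\nu$. After enlarging $b$, it is preserved by selection bias with weights bounded above and below.

Like TSLA, our method has an expansion step, a reparameterization step and a regularization step. In this section we treat $\nu$ as known.

### 2.1 Expansion of Records into Words

Given a record $x$, repeat each $j\in x$ independently $1+\mathrm{Poisson}(\nu_j)$ times, and arrange the letters in uniformly random order. The result is a *word* $w=(j_1,\dots,j_m)$. By Lemma 1, words of length $m$ have density $\omega_m/m!$ with respect to $\nu^{\otimes m}$, where
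$$B^{-m-1}\le\omega_m\le B^{m+1} \tag{4}$$
for any $B\ge3b$. The function $\omega_m$ is unknown, and we never estimate it.

Let $\mathcal H=L^2([p],\nu)$. Unmarked norms of functions are taken in $\mathcal H^{\otimes m}=L^2([p]^m,\nu^{\otimes m})$. Put $\theta_t=\mathbf 1_{A_t^c}$ and $\rho_t=\beta_t$, and add the component $\theta_0=1$ with $\rho_0=1-\mu-\sum_t\beta_t$. Repeating a letter does not change an "or". Hence the mean of $1-y$ given a word of length $m$ is
$$h_m=\sum_{t=0}^K\rho_t\,\theta_t^{\otimes m}.$$

For a rank parameter $r$, we compare $h_m$ with tensors
$$T_m=\sum_{t=1}^r\pi_t\,\vartheta_t^{\otimes m},\qquad \pi_t\ge0,\quad\sum_t\pi_t\le1,\quad\|\vartheta_t\|\le1, \tag{5}$$
whose components do not depend on $m$. If $r>K$, we can take $T_m=h_m$.

### 2.2 Reparameterization by Low-Rank Blocks

We will construct spaces $V_k\subseteq W_k\subseteq\mathcal H^{\otimes k}$ with $\dim V_k\le r$, where
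$$V_0=\mathbb R,\qquad W_1=\mathcal H,\qquad W_k=V_{\lceil k/2\rceil}\otimes V_{\lfloor k/2\rfloor}\quad(k\ge2).$$
This nesting is the hierarchical tensor format (Grasedyck, 2010). Let $R_k=W_k\ominus V_k$ be the discarded part, and let $\Pi_U$ denote orthogonal projection onto $U$.

Call $U\subseteq\mathcal H^{\otimes l}$ a *product space of level $k_0$* if it is a tensor product of copies of $\mathcal H$ and of spaces $V_k$ with $k\le k_0$. Halve the positions of each factor $V_k$ recursively, down to single positions. This gives at most $2l$ intervals. List them so that each interval follows its two halves.

Start from $\mathcal H^{\otimes l}$ and process the intervals in order. On reaching $I$, the current space is $W_{|I|}\otimes U_I$, with the first factor on the positions in $I$. Replace it by $V_{|I|}\otimes U_I$. The process ends at $U$, so
$$\mathrm{Id}-\Pi_U=\sum_I\Pi_{R_{|I|}}\otimes\Pi_{U_I}. \tag{6}$$
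Each $U_I$ is again a product space of level $k_0$, on the positions outside $I$.

For each $l$, let $Y_l=V_{l_1}\otimes V_{l_2}\otimes V_{l_3}$, where $l_1+l_2+l_3=l$ and $l_i\le\lceil l/3\rceil$. For $m\ge3$, the *blocks of order $m$* are
$$V_1\otimes Y_{m-1}\qquad\text{and}\qquad R_{|I|}\otimes Y_{m-|I|}. \tag{7}$$
Here $I$ runs over the intervals in (6) for $U=V_1\otimes Y_{m-1}$, and $R_{|I|}$ occupies the positions in $I$. For $m\le2$ there is one block, $\mathcal H^{\otimes m}$, viewed as a space of $1\times1$, $p\times1$ or $p\times p$ matrices.

Thus there are at most $2m+1$ blocks $\mathcal M_a$. Each is a space of matrices with at most
$$d=\max\{p,r^3\}$$
rows and columns. The projection $\Pi_aT_m$ onto $\mathcal M_a$ has rank at most $r$. Lemma 2 shows that these projections nearly add up to $T_m$.

### 2.3 Regularization around a Pilot Estimate

Fix orthonormal bases for the two factors of each block. Evaluating them at a word gives vectors $\phi_a(w)$ and $\psi_a(w)$. Put $X_a=\phi_a\psi_a^{\rm T}$. We identify a matrix $Z_a$ with the function $\langle Z_a,X_a(w)\rangle$, whose norm is $\|Z_a\|_F$.

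One *round* takes a pilot $\hat h:[p]^m\to[0,1]$, a radius $\tau$, and $n_0$ fresh observations with words $w^{(i)}$. It first approximates $\Pi_a\hat h=\int\hat hX_a\,d\nu^{\otimes m}$ by simulation. Let $\tilde Z_a$ be the best rank-$r$ approximation of the result.

Put $n_m=n_0/m!$ and
$$G=\{w\in[p]^m:\ \max_a\|X_a(w)\|_F^2\le dn_m\}.$$
Let $[z]$ denote $z$ clipped to $[0,1]$, and let $\Phi(z)=\int_0^z[t]\,dt$. Writing $Z=\sum_aZ_a$, the round solves
$$\min\ \hat L(Z)=\frac1{n_m}\sum_{i:\,w^{(i)}\in G}\Big\{\Phi\big(Z(w^{(i)})\big)-(1-y_i)Z(w^{(i)})\Big\}
\quad\text{s.t. }\|Z_a-\tilde Z_a\|_*\le6\sqrt r\,\tau\ \text{ for all }a, \tag{8}$$
where $\|\cdot\|_*$ is the nuclear norm. It returns the clipped solution $\hat h^+=[\hat Z]$.

Problem (8) is convex. Its loss is the matching loss of Auer et al. (1995) for the clipping link. We repeat the round with shrinking radii, as in the epoch scheme of Agarwal et al. (2012). For $m=2$, the task is a version of matrix completion under a general sampling distribution (Klopp, 2014).

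## 3 Polynomial-Time Computation and Theoretical Guarantee

The algorithm estimates $h_0,h_1,h_2,\dots$ in turn. After estimating $h_{2k}$, it obtains $V_k$ from a singular value decomposition. The blocks of order $m$ only use spaces learned at orders up to $8m/9$, so the construction is not circular. The weights $\nu$ are estimated, and the rank is chosen by validation. The running time is polynomial in $n$, with an exponent that does not depend on $K$.

Under (1) and (2), with $n\ge p$, Theorem 1 gives
$$\mathcal R(\hat f)\le\exp\left(\frac{C_b\log n}{\log\log n}\right)\min\left\{\frac{K(p+K^3)}n,\ \sqrt{\frac pn}+n^{-1/5}\right\}. \tag{9}$$
In particular, $(p/\epsilon^2+1/\epsilon^5)^{1+o(1)}$ observations suffice for risk $\epsilon$, however many groups there are. Theorem 2 shows that no estimator improves the worst-case rate by more than $n^{o(1)}$ when $K\le p^{1/3}$ or $n\le p^{5/3}$. In these regimes, exhaustive search over all groupings has essentially no statistical advantage.

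The blocks in (7) are what make dependence manageable. Under an unknown design, discarded directions bias the fit of the retained ones. An error $e$ in $h_{2k}$ can leave discarded components of size $\sqrt e$, so fitting only the retained spaces would lose a square root at each stage. The blocks also fit every term with exactly one discarded factor. The remaining terms have two such factors, and positivity bounds each of them by a multiple of $e$.

The estimator is a prediction rule, not a list of groups. Theorem 3 converts it into the exact list when the coefficients and feature weights are not too small and regression on the true aggregated features is well conditioned. The groups may be nested, in which case a hidden hierarchy is recovered. They may also outnumber the features.

## 4 Discussion

Under (1) and (2), "or" aggregation is tractable without a tree. The tree keeps a statistical role: by Theorem 2, unrestricted groups cannot be learned uniformly unless $n/p\to\infty$. The TSLA bound applies when $p>n$, for every design and for coefficients of both signs, and our results do not subsume it.

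Our proof needs nonnegative coefficients for the Cauchy–Schwarz step in Lemma 2. Groups with mixed risk and protective effects are therefore not covered. The lower bound in (2) rules out codes that can never occur together. We do not know whether the terms $K^4/n$ and $n^{-1/5}$, or the subpolynomial factor, are necessary for efficient estimators. Finally, the constants are large and the algorithm has not been tested on data. A practical implementation remains to be developed.

---

# Supplement

Throughout, $c,C$ denote absolute positive constants, and $C_b$ depends only on $b$. We write $\kappa_n=\exp(C_b\log n/\log\log n)$. All of these may change between occurrences.

## A Computation

Let $M$ be the largest integer with $M!\le n$, so that $M\le C\log n/\log\log n$. Put
$$S=\lceil\log_2n\rceil,\qquad n_0=\left\lfloor\frac{n}{3(M+1)S}\right\rfloor,\qquad B=24b^5,$$
$$\delta_m=\sqrt{rd\,m!/n_0},\qquad \Lambda_m=C_0(m+1)B^{m+1}\log n,$$
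where $C_0\ge1$ is the absolute constant of Lemma 3. For a tuning pair $(r,\eta)$, define
$$e_m=5\Lambda_m^2(\alpha_m+\eta+\delta_m),\qquad
\alpha_m=\begin{cases}0,&m\le2,\\ 32m^2e_{\lfloor8m/9\rfloor},&m\ge3.\end{cases} \tag{10}$$
The sequence $e_m$ is nondecreasing.

**Algorithm.** Split the sample into three parts of size $\lfloor n/3\rfloor$.

1. In the first part, count the records equal to $\{j\}$. Retain feature $j$ if this count is at least $100\log n$. Normalize the retained counts to a probability vector $\hat\nu$, and use it in place of $\nu$. If no feature is retained, or if $n_0=0$, return zero.
2. Divide the second part into $(M+1)S$ batches of size $n_0$. Expand each record consisting of retained features into a word. Other records produce no word.
3. For each power of two $r$ with $r^3\le n$, and each $\eta\in\{0,\sqrt{(M+1)/r}\}$, do the following for $m=0,\dots,M$.
   - Starting from the pilot zero, run rounds $\ell=0,\dots,S-1$ on separate batches, with radii
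   $$\tau_\ell=2^{-\ell}+4\Lambda_m^2(\alpha_m+\eta+\delta_m).$$
   Each output is the next pilot. Call the last output $\hat h_m$.
   - If $m=2k\ge2$, approximate the projection of $\hat h_m$ onto $W_k\otimes W_k$ by simulation. Let $V_k$ be the column space of its best rank-$r$ approximation.
4. Each tuning pair gives a candidate. If $x$ consists of $m\le M$ retained features, the candidate averages $1-\hat h_m$ over the $m!$ orderings of $x$. Otherwise it predicts zero.
5. Return the candidate with the smallest squared error on the third part.

Each simulated projection is an average over $n^7$ independent words from $\hat\nu^{\otimes m}$. Pilots are bounded by one and $d\le n$. The mean squared Frobenius error is therefore at most $d^2n^{-7}\le n^{-5}$, and
$$\Pr(\text{simulation error}>1/n)\le n^{-3}. \tag{11}$$

We count real arithmetic operations, with the usual polynomial cost for singular value decompositions and sampling. A basis of $V_k$ is stored through its coordinates in the product basis of $W_k$. Evaluating it at a word takes fewer than $2k$ matrix products, so no tensor with $p^m$ entries is formed. The smoothness constant of (8) and the diameter of its feasible set are polynomial in $n$. Projected gradient descent thus reaches objective accuracy $1/n$ in polynomial time, and this is the accuracy we use. Step 4 has at most $M!\le n$ terms. Both fitting and prediction take polynomial time.

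## B Theory

### B.1 Theoretical Results

The three lemmas correspond to the three steps of Section 2.

**Lemma 1.** *Let $P$ be a probability or subprobability distribution satisfying (2). Then (4) holds for every $B\ge3b$.*

To measure what $V_k$ discards, put
$$s_k=\|(\Pi_{R_k}\otimes\Pi_{R_k})T_{2k}\|.$$

**Lemma 2.** *For tensors of the form (5), any choice of the spaces $V_k$, and $m\ge3$,*
$$\Big\|T_m-\sum_a\Pi_aT_m\Big\|\le8m^2\max_{1\le k\le\lceil(m-1)/3\rceil}s_k .$$

This bound does not involve $r$, the smallest weight, or the distances between components.

**Lemma 3.** *Let $m\le M$ and $d\le n$, and assume (4). Fix the blocks and a pilot $\hat h$, and suppose that*
$$\Big\|T_m-\sum_a\Pi_aT_m\Big\|\le\alpha,\qquad\|h_m-T_m\|\le\eta,\qquad\|\hat h-T_m\|\le\tau,$$
*where $\tau\ge1/n$. If $C_0$ is a large enough absolute constant, then with probability at least $1-Cn^{-2}$ one round gives*
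$$\|\hat h^+-T_m\|\le\Lambda_m\big(\alpha+\eta+\delta_m+\sqrt{\tau\delta_m}\big).$$

These lemmas lead to the main result.

**Theorem 1.** *Assume (1) and (2), and let $n\ge\max\{p,16\}$. The estimator of Section A uses only the data and $b$, runs in polynomial time, and satisfies (9).*

The matching lower bound already holds for independent features.

**Theorem 2.** *Let $n\ge p$ and $2\le K\le p/2$. Let the features be independent Bernoulli variables with mean $1/(p+1)$, and let the noise be independent standard Gaussian. Then (2) holds with $b=3$, and*
$$\inf_{\hat f}\sup_{f\in\mathcal F_K}\mathcal R(\hat f)\ge c\min\left\{\frac{Kp}n,\sqrt{\frac pn}\right\}.$$

To compare the two theorems, note that $K(p+K^3)\le2Kp$ when $K\le p^{1/3}$. If $n\le p^{5/3}$, then $n^{-1/5}\le\sqrt{p/n}$, and $Kp/n\le\sqrt{p/n}$ forces $K\le p^{1/3}$. If $n>p^{5/3}$ and $K\le p^{1/3}$, the lower bound is $cKp/n$. The bounds therefore agree up to $\kappa_n$ in both regimes claimed. For $K>p/2$ and $n\le p^{5/3}$, use the inclusion $\mathcal F_{\lfloor p/2\rfloor}\subseteq\mathcal F_K$.

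For recovery, set $A_0=\varnothing$ and $\chi_t=1-z_{A_t}$. Let $\Sigma=(\mathbb E\chi_s\chi_t)_{0\le s,t\le K}$. This is the Gram matrix of the regression that one would run if the groups were known.

**Theorem 3.** *Assume (1) and (2). Suppose that $\min_t\beta_t$, $\min_j\nu_j$ and $\lambda_{\min}(\Sigma)$ are all at least $\gamma\in(0,1)$. Given $b$, $\gamma$ and $n\ge C_b\gamma^{-C}$ observations, a polynomial-time algorithm returns exactly $\{A_1,\dots,A_K\}$ with probability at least $0.9$.*

### B.2 Proofs of Theoretical Results

We use two standard tools. Below, $\xi_i$ are independent random signs and $\|\cdot\|_{L^q}$ is a moment norm, with $q\ge1$.

*Symmetrization and contraction* (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For independent observations $O_i$ and a class of functions $F$,
$$\Big\|\sup_F\Big|\sum_i\{F(O_i)-\mathbb EF(O_i)\}\Big|\Big\|_{L^q}\le2\Big\|\sup_F\Big|\sum_i\xi_iF(O_i)\Big|\Big\|_{L^q}.$$
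If each $\varphi_i$ is $D$-Lipschitz and vanishes at zero, then for a bounded set $\mathcal T$ of vectors,
$$\Big\|\sup_{t\in\mathcal T}\Big|\sum_i\xi_i\varphi_i(t_i)\Big|\Big\|_{L^q}\le2D\Big\|\sup_{t\in\mathcal T}\Big|\sum_i\xi_it_i\Big|\Big\|_{L^q}.$$

*Matrix Bernstein inequality* (Tropp, 2012, Theorem 1.6). Let $Q_i$ be independent centered matrices with at most $d$ rows and columns, and with $\|Q_i\|_{\rm op}\le R$. Suppose that $\sum_i\mathbb EQ_iQ_i^{\rm T}$ and $\sum_i\mathbb EQ_i^{\rm T}Q_i$ have operator norm at most $v$. Then
$$\Pr\Big(\Big\|\sum_iQ_i\Big\|_{\rm op}\ge t\Big)\le2d\exp\left(-\frac{t^2}{2v+2Rt/3}\right).$$

#### B.2.1 Proof of Lemma 1

Consider a word of length $m$ with letter set $x$ and multiplicities $a_j\ge1$. Its probability is
$$P(x)\prod_{j\in x}\frac{e^{-\nu_j}\nu_j^{a_j-1}}{(a_j-1)!}\cdot\frac{\prod_{j\in x}a_j!}{m!}.$$
Dividing by $\prod_j\nu_j^{a_j}/m!$ gives
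$$\omega_m=\frac{P(x)}{\nu^x}\prod_{j\in x}a_je^{-\nu_j}.$$
The last product lies in $[e^{-1},2^m]$, and $|x|\le m$. Now apply (2). ∎

#### B.2.2 Proof of Lemma 2

Put $k_0=\lceil(m-1)/3\rceil$ and $v_{t,k}=\Pi_{R_k}\vartheta_t^{\otimes k}$. Then
$$s_k^2=\sum_{t,u}\pi_t\pi_u\langle v_{t,k},v_{u,k}\rangle^2. \tag{12}$$
Apply (6) with $U=V_1\otimes Y_{m-1}$ to $T_m$, and subtract the projections onto the other blocks. This gives
$$T_m-\sum_a\Pi_aT_m=\sum_I\sum_t\pi_t\,v_{t,|I|}\otimes\big(\Pi_{U_I}-\Pi_{Y_{m-|I|}}\big)\vartheta_t^{\otimes(m-|I|)}.$$

Both $U_I$ and $Y_{m-|I|}$ are product spaces of level $k_0$. Write the difference of their projections as $(\mathrm{Id}-\Pi_{Y_{m-|I|}})-(\mathrm{Id}-\Pi_{U_I})$, and apply (6) to each part. This produces at most $4m$ terms for each of the at most $2m$ intervals $I$. Up to a permutation of positions, every term has the form
$$\pm\sum_t\pi_t\,v_{t,k}\otimes v_{t,k'}\otimes g_t,\qquad k,k'\le k_0,\quad\|g_t\|\le1.$$
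Its squared norm equals
$$\sum_{t,u}\pi_t\pi_u\langle v_{t,k},v_{u,k}\rangle\langle v_{t,k'},v_{u,k'}\rangle\langle g_t,g_u\rangle .$$
The weights $\pi_t\pi_u$ are nonnegative and $|\langle g_t,g_u\rangle|\le1$. By the Cauchy–Schwarz inequality and (12), this sum is at most $s_ks_{k'}$. The triangle inequality over the at most $8m^2$ terms proves the lemma. ∎

#### B.2.3 Proof of Lemma 3

Write $\bar B=B^{m+1}$, $Z_a^*=\Pi_aT_m$ and $Z^*=\sum_aZ_a^*$.

*Feasibility.* By (11), outside an event of probability $(2m+1)n^{-3}$, every simulated matrix is within $\tau+1/n\le2\tau$ of $Z_a^*$. Condition on simulations for which this holds. Since $Z_a^*$ has rank at most $r$, the best rank-$r$ approximation satisfies $\|\tilde Z_a-Z_a^*\|_F\le4\tau$. The difference has rank at most $2r$, so its nuclear norm is at most $4\sqrt{2r}\,\tau\le6\sqrt r\,\tau$. Hence $Z^*$ is feasible for (8).

*Empirical error.* The expected objective is
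$$L(Z)=\int_G\{\Phi(Z)-h_mZ\}\,\omega_m\,d\nu^{\otimes m}.$$
Let $\Delta$ be the supremum of $|(\hat L-L)(Z)-(\hat L-L)(Z^*)|$ over feasible $Z$. Every feasible point has $\|Z_a-Z_a^*\|_*\le12\sqrt r\,\tau$. Each summand of (8) is Lipschitz in $Z(w^{(i)})$ with constant $D=1+\max_i|1-y_i|$.

Take $q=\lceil2\log n\rceil$. Apply symmetrization, then contraction conditionally on the data. Duality of the nuclear and operator norms and the Cauchy–Schwarz inequality give
$$\|\Delta\|_{L^q}\le\frac{C\sqrt r\,\tau}{n_m}\,\|D\|_{L^{2q}}\sum_a\Big\|\,\Big\|\sum_{i:\,w^{(i)}\in G}\xi_iX_a(w^{(i)})\Big\|_{\rm op}\Big\|_{L^{2q}}.$$
The noise assumption gives $\|D\|_{L^{2q}}\le C\sqrt{\log n}$.

Each matrix summand has operator norm at most $\sqrt{dn_m}$. Under $\nu^{\otimes m}$, the vectors $\phi_a$ and $\psi_a$ are independent and have orthonormal entries. Thus $\int X_aX_a^{\rm T}d\nu^{\otimes m}\preceq dI$, and the same holds for $X_a^{\rm T}X_a$. By (4), the Bernstein variance is at most $\bar Bdn_m$. Integrating the tail bound shows that each moment in the last sum is at most $C\sqrt{\bar Bdn_m}\log n$. By Markov's inequality, with probability at least $1-n^{-2}$,
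$$\Delta\le e\|\Delta\|_{L^q}\le C(m+1)\bar B^{1/2}\tau\delta_m\log^{3/2}n. \tag{13}$$

*From loss to squared error.* For $h\in[0,1]$ and real $z$,
$$\tfrac12([z]-h)^2\le\int_h^z([t]-h)\,dt=\{\Phi(z)-hz\}-\{\Phi(h)-h^2\}\le\tfrac12(z-h)^2.$$
We have $L(\hat Z)\le L(Z^*)+\Delta+1/n$ and $\|Z^*-h_m\|\le\alpha+\eta$. Therefore
$$\frac1{2\bar B}\int_G(\hat h^+-h_m)^2d\nu^{\otimes m}\le\frac{\bar B}2(\alpha+\eta)^2+\Delta+\frac1n.$$

Outside $G$, the squared error is at most one. Since $\int\|X_a\|_F^2\,d\nu^{\otimes m}\le d^2$, Markov's inequality gives
$$\nu^{\otimes m}(G^c)\le(2m+1)d/n_m\le(2m+1)\delta_m^2.$$
Combine these bounds with (13) and $1/n\le\delta_m^2$. Taking square roots and adding $\|h_m-T_m\|\le\eta$ proves the lemma. ∎

#### B.2.4 Proof of Theorem 1

The loss is at most one. By enlarging $C_b$, we may assume that $n$ is large and that $p\log n/n$ is smaller than a constant depending on $b$. The running time was checked in Section A.

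*Step 1: feature weights.* Let $c_j$ be the count in step 1 of the algorithm, and let $\bar c_j=\lfloor n/3\rfloor P(\{j\})$. By the scalar Bernstein inequality, with probability at least $1-2/n$,
$$|c_j-\bar c_j|\le\bar c_j/4+6\log n\qquad\text{for all }j.$$
On this event, retained features have $\bar c_j/2\le c_j\le2\bar c_j$, and the others have $\bar c_j\le200\log n$.

By (2), $b^{-2}\nu_j\le P(\{j\})\le b^2\nu_j$. The dropped features thus have total $\nu$-mass at most $C_bp\log n/n\le1/2$. For retained features it follows that
$$(4b^4)^{-1}\le\hat\nu_j/\nu_j\le8b^4.$$
Hence $P$, restricted to records of retained features, satisfies (2) with $\hat\nu$ and $8b^5$. Lemma 1 gives (4) with $B=24b^5$.

By (3), a record contains a dropped feature with probability at most $C_bp\log n/n$. Also,
$$P(|x|>M)\le b^{M+2}e^b/(M+1)!\le\kappa_n/n. \tag{14}$$
These two kinds of records contribute at most $\kappa_np/n$ to the risk. We now condition on the first part of the sample, and take all norms with respect to $\hat\nu$.

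*Step 2: induction over the order.* Fix a tuning pair for which some tensors of the form (5) satisfy
$$\|h_m-T_m\|\le\eta\qquad(0\le m\le M). \tag{15}$$
We claim that, with probability at least $1-C/n$,
$$\|\hat h_m-T_m\|\le e_m\quad(m\le M),\qquad s_k\le4e_{2k}\quad(2\le2k\le M). \tag{16}$$

Suppose that the claim holds below order $m$. If $m\ge3$ and $k\le\lceil(m-1)/3\rceil$, then $2k\le2(m+1)/3\le8m/9$. The required spaces $V_k$ have therefore been constructed. By Lemma 2, the block approximation error is at most
$$8m^2\cdot4e_{\lfloor8m/9\rfloor}=\alpha_m.$$
For $m\le2$ this error is zero.

The initial pilot has error $\|T_m\|\le1\le\tau_0$. Suppose that a pilot has error at most $\tau_\ell$. Apply Lemma 3 conditionally on all earlier batches and simulations. Since $\Lambda_m\sqrt{\tau_\ell\delta_m}\le\tau_\ell/2+\Lambda_m^2\delta_m/2$, the next error is at most
$$\tau_\ell/2+2\Lambda_m^2(\alpha_m+\eta+\delta_m)=\tau_{\ell+1}.$$
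As $2^{-S}\le1/n\le\delta_m$, the final error is at most $e_m$.

If $m=2k\ge2$, let $H$ be the projection of $T_m$ onto $W_k\otimes W_k$. It has rank at most $r$. By (11), the simulated matrix is within $2e_m$ of $H$. Its best rank-$r$ approximation $\tilde H$ is then within $4e_m$ of $H$. Since $\Pi_{R_k}\tilde H=0$,
$$s_k\le\|\Pi_{R_k}H\|_F=\|\Pi_{R_k}(H-\tilde H)\|_F\le4e_m.$$
A union bound over the $(M+1)S$ rounds and the simulations proves (16).

*Step 3: solving the recursion.* For $m\ge3$, definition (10) gives
$$e_m\le160(m+1)^2\Lambda_m^2\big(\eta+\delta_m+e_{\lfloor8m/9\rfloor}\big).$$
Iterating $m\mapsto\lfloor8m/9\rfloor$ reaches a value at most two in $O(\log M)$ steps. The orders visited sum to at most $9M$. The product of the prefactors is therefore at most
$$B^{CM}(CM\log n)^{C\log M}\le\kappa_n.$$
Since $\delta_m$ is nondecreasing, $e_m\le\kappa_n(\eta+\delta_m)$.

Let $\hat f_{r,\eta}$ be the candidate for this pair. Jensen's inequality over the orderings and the upper bound in (2) give, on records of retained features,
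$$\sum_{|x|=m}P(x)\{\hat f_{r,\eta}(x)-f(x)\}^2\le\frac{B^{m+1}}{m!}\|\hat h_m-h_m\|^2.$$
Here $\|\hat h_m-h_m\|\le e_m+\eta$ and $\delta_m^2/m!=rd/n_0$. Sum over $m\le M$, and add the remaining records and the failure events. We obtain
$$\mathcal R(\hat f_{r,\eta})\le\kappa_n\left\{\eta^2+\frac{r(p+r^3)}n\right\}. \tag{17}$$

*Step 4: choice of the tuning pair.* Take $\eta=0$, $T_m=h_m$, and the smallest power of two $r>K$. Then (17) gives the first bound in (9). If this $r$ has $r^3>n$, that bound is trivial.

For the second bound we use Maurey's sampling argument (Pisier, 1981). Let $\rho=\sum_t\rho_t\le1$. If $\rho=0$, take $T_m=0$. Otherwise, draw $r$ components independently with probabilities $\rho_t/\rho$, and give each the weight $\rho/r$. The resulting tensors satisfy $\mathbb E\|T_m-h_m\|^2\le1/r$ for every $m$. Some draw therefore satisfies (15) with $\eta^2=(M+1)/r$. Let $r$ be the largest power of two not exceeding $\min\{\sqrt{n/p},n^{1/5}\}$. Then (17) gives the second bound in (9).

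*Step 5: validation.* Condition on the $O(\log n)$ candidates. For a candidate $g$, let $D_g=\sum_xP(x)\{g(x)-f(x)\}^2$. Let $\hat D_g$ be the validation average of $(y-g)^2-(y-f)^2$. It has mean $D_g$ and variance at most $CD_g/n$. The inequality $(u-a)_+\le u^2/(4a)$ gives
$$\mathbb E(D_g/2-\hat D_g)_+\le C/n.$$
The selected candidate minimizes $\hat D_g$. Its expected loss is thus at most $2\min_gD_g+C\log n/n$. Taking expectations proves (9). ∎

#### B.2.5 Proof of Theorem 2

Here $P(x)=p^{-|x|}(1+1/p)^{-p}$, so (2) holds with $\nu_j=1/p$ and $b=3$. We use Assouad's method.

Let $p_1$ be the power of two in $(p/4,p/2]$. Choose disjoint feature sets $J_1,J_2$ of size $p_1$, and put
$$k=\min\{\lfloor K/2\rfloor,\lfloor\sqrt{n/p}\rfloor\},\qquad\beta=\tfrac12\sqrt{p/n}.$$
Then $1\le k<p_1$ and $2k\beta\le1$. Let $(H_{ti})_{t\le k,\,i\in J_1}$ be nonconstant rows of a Sylvester–Hadamard matrix. They are orthogonal to each other and to the constants. For $\sigma\in\{\pm1\}^{[k]\times J_2}$, define
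$$A_{t,\pm}=\{i\in J_1:H_{ti}=\pm1\}\cup\{j\in J_2:\sigma_{tj}=\pm1\},\qquad f_\sigma=\beta\sum_{t\le k}(z_{A_{t,+}}+z_{A_{t,-}}).$$
Each $f_\sigma$ belongs to $\mathcal F_K$.

Flipping $\sigma_{tj}$ changes $f_\sigma(x)$ by at most $\beta x_j$. The Kullback–Leibler divergence between the two sample laws is at most $n\beta^2/(2p)=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Under the uniform prior on $\sigma$, every estimator of $\sigma_{tj}$ therefore has mean squared error at least $3/8$.

For $i\in J_1$ and $j\in J_2$,
$$f_\sigma(\{i,j\})=\frac{3k\beta}2-\frac\beta2\sum_tH_{ti}\sigma_{tj}.$$
Given $\hat f$, put $\hat\sigma_{tj}=-\frac2{\beta p_1}\sum_iH_{ti}\hat f(\{i,j\})$. Bessel's inequality and $P(\{i,j\})\ge1/(ep^2)$ give
$$\sum_xP(x)\{\hat f(x)-f_\sigma(x)\}^2\ge\frac{\beta^2p_1}{4ep^2}\sum_{t,j}(\hat\sigma_{tj}-\sigma_{tj})^2.$$
The sum has $kp_1$ terms. The Bayes risk is thus at least $ck\beta^2$, which is the claimed bound. ∎

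#### B.2.6 Proof of Theorem 3

We apply whitening and simultaneous diagonalization, as in spectral methods for latent variable models (Anandkumar et al., 2014). Theorem 1 supplies the required matrices.

The assumptions imply $p,K\le1/\gamma$, and that $A_0,\dots,A_K$ are distinct. Put $\beta_0=2-\mu-\sum_{t\ge1}\beta_t\ge1$, so that $2-f=\sum_{t=0}^K\beta_t\chi_t$. Let $\zeta=c_0\gamma^7$ for a small absolute constant $c_0$. Set aside $N=\lceil200\gamma^{-1}\zeta^{-2}\rceil$ records $x^1,\dots,x^N$, and fit $\hat f$ on the rest. We may assume $N\le n/2$.

*The matrices.* For $j\in[p]$, define the $N\times N$ matrix
$$(H_j)_{uv}=\{2-f(x^u\cup x^v\cup\{j\})\}/N.$$
Define $H_0$ in the same way without $\{j\}$. Let $\hat H_j$ be the versions that use $\hat f$. Since $\chi_t(x\cup x')=\chi_t(x)\chi_t(x')$,
$$H_j=FD_jF^{\rm T},\qquad F_{ut}=\sqrt{\beta_t/N}\,\chi_t(x^u),\qquad D_j=\mathrm{diag}(\mathbf 1\{j\notin A_t\}),\quad D_0=I.$$

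For independent records $x,x'$, condition (2) gives
$$\Pr(x\cup x'=z)\le b^2\prod_{i\in z}(2b\nu_i+b^2\nu_i^2)\le b^2(3b^2)^{|z|}\nu^z.$$
It follows that the laws of $x\cup x'$ and $x\cup x'\cup\{j\}$ are both at most $2b^3(3b^3)^{|z|}\gamma^{-1}P(z)$ at $z$. By (14), these unions have size at most $2M+1$, except with probability $\kappa_n/n$. Treating the diagonal entries separately, we get
$$\mathbb E\|\hat H_j-H_j\|_F^2\le1/N+\kappa_n\gamma^{-1}\{\mathcal R(\hat f)+1/n\}.$$
By Theorem 1, the second term is at most $C_b\gamma^{-2}n^{-1/10}$. For $n\ge C_b\gamma^{-C}$, the sum over $0\le j\le p$ is at most $\zeta^2/50$. With probability at least $0.98$, all these Frobenius errors are then at most $\zeta$.

The mean of $F^{\rm T}F$ has smallest eigenvalue at least $\gamma^2$, and the mean squared Frobenius deviation from it is at most $4/N$. Hence $\lambda_{\min}(F^{\rm T}F)\ge\lambda:=\gamma^2/2$ with probability at least $0.98$. We work on these two events.

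*Whitening.* Let $\varphi(s)=\max\{s,\lambda\}^{-1/2}$. The matrix $U=\varphi(H_0)F$ has orthonormal columns $u_0,\dots,u_K$, and
$$Q_j:=\varphi(H_0)H_j\varphi(H_0)=UD_jU^{\rm T}.$$
Compute $\hat Q_j=\varphi(\hat H_0)\hat H_j\varphi(\hat H_0)$.

The function $\varphi$ is bounded by $\lambda^{-1/2}$ and is $\lambda^{-3/2}$-Lipschitz. The same Lipschitz constant holds in Frobenius norm on symmetric matrices, as one sees by expanding the difference in the two eigenbases. Since $\|H_j\|_{\rm op}\le2$, it follows that
$$\|\hat Q_j-Q_j\|_{\rm op}\le C\gamma^{-4}\zeta.$$

*Rounding.* Draw $a_1,\dots,a_p$ independently and uniformly from $\{1,\dots,\lceil50\gamma^{-2}\rceil\}$. The matrix $Q_0+\sum_ja_jQ_j$ has eigenvectors $u_t$ with eigenvalues $1+\sum_{j\notin A_t}a_j$, and its other eigenvalues are zero. There are at most $\gamma^{-2}$ pairs of groups, so these positive integers are distinct with probability at least $0.98$.

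The estimated matrix $\hat Q_0+\sum_ja_j\hat Q_j$ differs from it by at most $C\gamma^{-7}\zeta=Cc_0$ in operator norm. All eigenvalue gaps are at least one. For small $c_0$, the Weyl and Davis–Kahan inequalities show that the estimated matrix has exactly $K+1$ eigenvalues above $1/2$. The corresponding unit eigenvectors $\hat u_t$ are within $Cc_0$ of $\pm u_t$. Consequently
$$\big|\hat u_t^{\rm T}\hat Q_j\hat u_t-\mathbf 1\{j\notin A_t\}\big|<1/2\qquad\text{for all }t,j.$$
Rounding recovers every $A_t$, and we discard the empty set $A_0$. The total failure probability is at most $0.06$. ∎

## References

Agarwal, A., S. Negahban, and M. J. Wainwright (2012). Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. *NeurIPS*.

Anandkumar, A., R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky (2014). Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research* 15.

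Auer, P., M. Herbster, and M. K. Warmuth (1995). Exponentially many local minima for single neurons. *NeurIPS*.

Chen, J., R. H. Aseltine, F. Wang, and K. Chen (2022). Tree-guided rare feature selection and logic aggregation with electronic health records data. arXiv:2206.09107.

Diakonikolas, I., J. Diakonikolas, P. Wang, and N. Zarifis (2026). Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

Diakonikolas, I. and D. M. Kane (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

Feldman, V. and P. Kothari (2014). Learning coverage functions and private release of marginals. *COLT*. arXiv:1304.2079.

Grasedyck, L. (2010). Hierarchical singular value decomposition of tensors. *SIAM Journal on Matrix Analysis and Applications* 31.

He, H. and G. Cheng (2026). Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701.

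Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. *Bernoulli* 20.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Liu, A. and J. Li (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.

Manage, S., Y. S. Wang, and M. T. Wells (2026). Nonparametric regression via tree-guided feature aggregation. arXiv:2605.26653.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Ruczinski, I., C. Kooperberg, and M. LeBlanc (2003). Logic regression. *Journal of Computational and Graphical Statistics* 12.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Yan, X. and J. Bien (2021). Rare feature selection in high dimensions. *Journal of the American Statistical Association* 116.
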